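# Sample Size Thresholds for Forward Selection of Factors by the MDR-EFE Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bulinski (2024) proved that, in a fixed regular model, forward selection by the MDR-EFE method finds the "oracle" set of $r$ out of $p$ factors with probability $1-O(1/N)$. We study how many observations are needed when the response takes values in $\{-m,\dots,m\}$, each factor takes at most $q$ values, and the oracle choice wins every step by a margin $\Delta$. Fix the response law and the number of folds, and let $q^r=o(\log p)$ and $r\Delta\to0$. With sufficiently small regularization, the method succeeds above the threshold $2\sigma^2\Delta^{-2}\log p$, where $\sigma^2$ is the value of an explicit quadratic program. If $r\ge3$ and $q\ge2m+1$, every method fails below this threshold in the worst case. We also find the order of the minimax sample size at confidence $1-\delta$ without assuming $q^r=o(\log p)$, for $q,r\ge3$, $p\ge r+4$, $\delta\le1/8$ and $\Delta\le cm/\log q^r$. It is attained by a modified forward procedure that also permits ties. In this range, with a fixed number of folds and small regularization, the original method loses a factor of order $\log(2+q^r/\log(p/\delta))$.

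**Keywords:** feature selection; MDR-EFE method; forward selection; cross-validation; sharp threshold; minimax sample size

**MSC:** 62G20; 62C20; 62H30

## 1. Introduction

A response observed together with many factors often depends on only a few of them. In genetics a popular tool for finding these is multifactor dimensionality reduction (MDR) [2]. Its version based on error function estimation (MDR-EFE) was introduced in [3] and extended to non-binary responses in [4]. Comparing all subsets of a given size is rarely feasible, so one adds factors one at a time. Forward MDR-EFE selection was considered in [5] for a known naive Bayes model, and in [1] for an unknown distribution.

We use the model of [1]. The response $Y$ takes values in $\mathbb Y=\{-m,\dots,m\}$, with $\pi_y=\mathsf P(Y=y)>0$. The factors $X_1,\dots,X_p$ take values in $\{0,\dots,q-1\}$, where $q\ge2$. A set $S$ of indices is *relevant* if the conditional law of $Y$ given $X$ depends only on $X_S$. Assumption (A) says that a relevant set of a given cardinality $r<p$ exists. With the penalty function $1/\pi_y$, the error of a predictor $f$ is

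$$\mathsf{Err}(f)=\sum_{y\in\mathbb Y}\mathsf E\big(|y-f(X)|\,\big|\,Y=y\big).$$

Forward selection with the true errors gives the oracle set $T_r$. With errors estimated by $K$-fold cross-validation from $N$ i.i.d. observations, it gives a random set $S_r(N)$.

Theorem 2 of [1] states that $\mathsf P(S_r(N)=T_r)\to1$ if the oracle wins each step by a positive margin $\Delta$. For a fixed response law, its proof bounds the failure probability by a quantity of order $rp/(N\Delta^2)$. This bound holds once $N$ exceeds an unspecified number depending on the model. We know of no sharper published result on this problem.

Related problems are better understood. The optimal sample size for selecting the variables of a noiseless Boolean function was found in [6]. The least prediction error is an $L_1$-type functional, and the estimation of such functionals is studied in [7–10]. In particular, a logarithmic factor can be saved over empirical estimators [9,10]. Estimators of this kind with exponential concentration were constructed in [11].

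Our first goal is to locate, with the exact constant, the sample size at which the procedure of [1] starts to work in high dimension. For a fixed response law and fixed $K$, when $q^r=o(\log p)$, $r\Delta\to0$ and the regularization is small, it works above $2\sigma^2\Delta^{-2}\log p$. For $r\ge3$ and $q\ge2m+1$, no procedure has a smaller constant (Theorem 1). For ternary factors and a uniform ternary response the threshold is $13\Delta^{-2}\log p$.

Our second goal is a finite-sample result. Put $d=q^r$ and suppose that all $\pi_y\ge p_0$. For $q,r\ge3$, $p\ge r+4$, $\delta\le1/8$ and $\Delta\le cm/\log d$, the minimax sample size at confidence $1-\delta$ is, up to absolute constants,

$$\frac{m^3}{p_0\Delta^2}\,H\Big(\log\frac p\delta\Big),\qquad H(t):=\frac{d}{\log(1+d/t)}\tag{1}$$

(Theorem 2). For the procedure of [1] with small regularization, $H(t)$ must be replaced by $d+t$, with constants depending on $K$ (Theorem 3).

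Several tools are borrowed. The comparison of cross-validation with the training error goes back at least to [12]. Our local polynomial estimator adapts those of [10,11], and the moment-matching priors come from [7,8]. We also use the likelihood ratio argument familiar from strong converses in coding theory, Assouad's method [13], and a Fano-type inequality in the spirit of [14]. The standard concentration inequalities can be found in [15].

Section 2 describes the error functional and its cross-validation estimator. Section 3 gives deviation bounds and introduces a second estimator. Section 4 contains the main results, and Section 5 the concluding remarks. Lemma 2 is proved in Appendix A.

## 2. The Error Functional and Its Estimator

Throughout, $d=q^r$ and $0<p_0\le1/(2m+1)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The function $H$ is increasing, $t\le H(t)\le t+d$, and $H(at)\le aH(t)$ for $a\ge1$.

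Let $U\subset\{1,\dots,p\}$ with $\sharp U\le r$. The values $x$ of $X_U$ are called *cells*; there are at most $d$ of them. Let $\mathcal F(U)$ be the set of $\mathbb Y$-valued functions of the cell, and let $e(U)=\min_{f\in\mathcal F(U)}\mathsf{Err}(f)$. This is $\mathsf{Err}(f^U)$ in the notation of [1].

Write $P_y(x)=\mathsf P(X_U=x\mid Y=y)$. A prediction is optimal in the cell $x$ exactly when it is a median of the weights $(P_y(x))_{y\in\mathbb Y}$. For the $2m$ thresholds $s=-m+1,\dots,m$ put

$$L_s(x)=\sum_{y<s}P_y(x)-\sum_{y\ge s}P_y(x).$$

The constant predictor $-m$ has error $m(2m+1)$. Raising the prediction in the cell $x$ from $s-1$ to $s$ adds $L_s(x)$ to the error. Hence

$$\mathsf{Err}(f)=m(2m+1)+\sum_{s,x}L_s(x)\,\mathbb I\{f(x)\ge s\}.\tag{2}$$

Since $L_s(x)$ is nondecreasing in $s$ and $\sum_{s,x}L_s(x)=\sum_s(2s-1)=0$, we get

$$e(U)=m(2m+1)-\frac12\sum_{s,x}|L_s(x)|,\qquad \mathsf{Err}(f)-e(U)=\sum_{(s,x)\text{ wrong}}|L_s(x)|.\tag{3}$$

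Here a pair $(s,x)$ is *wrong* if $\mathbb I\{f(x)\ge s\}\ne\mathbb I\{L_s(x)<0\}$. Note that $e(\varnothing)=m(m+1)$.

For a subsample $D\subset\{1,\dots,N\}$, replace each $P_y$ by the empirical conditional law in $D$, or by zero if the class $y$ is absent. This turns $L_s$ into $\widehat L_s^D$ and $\mathsf{Err}(f)$ into $R_D(f)=\sum_yR_{D,y}(f)$.

Let $D_1,\dots,D_K$, $K\ge2$, be the folds, the first $K-1$ of which have size $\lfloor N/K\rfloor$. Let $\overline D_l$ be their complements. Given a regularization parameter $\varepsilon\ge0$, define

$$\widehat f_l^{\,U}(x)\ge s\iff\widehat L_s^{\overline D_l}(x)+\varepsilon<0,\qquad \widehat e(U)=\frac1K\sum_{l=1}^KR_{D_l}(\widehat f_l^{\,U}).$$

This is the estimator given by Formulas (17) and (19) of [1]. If all classes occur in $\overline D_l$, the empirical version of (2) shows that

$$R_{\overline D_l}(\widehat f_l^{\,U})\le\min_{f\in\mathcal F(U)}R_{\overline D_l}(f)+2md\varepsilon.\tag{4}$$

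Moreover, every pair that is wrong for $\widehat f_l^{\,U}$ satisfies

$$|L_s(x)|\le\big|\widehat L_s^{\overline D_l}(x)+\varepsilon-L_s(x)\big|.\tag{5}$$

## 3. Deviation Bounds for Estimators of the Error Functional

In this section all $\pi_y\ge p_0$, $0<\Delta\le m$ and $0<\delta\le1/2$. We fix a non-random family $\mathcal U$ of at most $p^2$ sets, each of cardinality at most $r$.

**Lemma 1.** *Let $\varepsilon\le\Delta/(8md)$ and*

$$N\ge CK\frac{m^3}{p_0\Delta^2}\Big(d+\log\frac{Kp}\delta\Big).\tag{6}$$

*Then, with probability at least $1-\delta$, one has $|\widehat e(U)-e(U)|<\Delta/2$ for all $U\in\mathcal U$.*

**Proof.** Let $E$ be the event that each class occurs at least $n_*=Np_0/(4K)$ times in each fold. By the Chernoff bound,

$$\mathsf P(\overline E)\le K(2m+1)e^{-Np_0/(16K)}\le\delta/2.$$

Condition on responses for which $E$ occurs. If $D$ is a fold or the complement of one, then

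$$\mathsf E\widehat L_s^D(x)=L_s(x),\qquad\sum_x\mathsf{var}\,\widehat L_s^D(x)\le\frac{2m+1}{n_*}.\tag{7}$$

Thus $\rho_D=\sum_{s,x}|\widehat L_s^D(x)-L_s(x)|$ has mean at most $2m\sqrt{d(2m+1)/n_*}$. Changing one observation in a class that occurs $n_y$ times in $D$ changes $\rho_D$ by at most $4m/n_y$. By McDiarmid's inequality, $\rho_D$ exceeds its mean by $m\sqrt{8(2m+1)t/n_*}$ with probability at most $e^{-t}$.

Take $t=\log(4Kp^2/\delta)$. Then, outside an event of probability $\delta/2$, we have $\rho_D<\Delta/8$ for all $D$ and $U$. By (2), (3) and (5),

$$|\widehat e(U)-e(U)|\le2\max_D\rho_D+2md\varepsilon<\Delta/2.\qquad\square$$

To reduce the term $d$ in (6), we estimate the absolute values in (3) directly.

**Lemma 2.** *There are an absolute constant $B\ge2$ and functions $g_k:\mathbb Z_+^4\to\mathbb R$, $k\in\mathbb N$, with the following property. Let $\xi_1,\xi_2,\xi_1',\xi_2'$ be independent Poisson variables with means $a_1,a_2,a_1,a_2$. Put $Z=g_k(\xi_1,\xi_2,\xi_1',\xi_2')-|a_1-a_2|$ and $a=a_1+a_2$. Then*

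$$|\mathsf EZ|\le C\big(\sqrt{a/k}+1/k\big),\qquad \mathsf Ee^{u(Z-\mathsf EZ)}\le e^{u^2B^{2k}(a+1)}\quad\text{for }|u|\le B^{-k}.$$

The proof is in Appendix A. Now set

$$n=\frac{Np_0}8,\qquad t=\log\frac{4p^2}\delta,\qquad k=1+\Big\lfloor\frac{\log(1+d/t)}{4\log B}\Big\rfloor.$$

From the observations of each class take two consecutive batches, all batch sizes being independent Poisson variables with mean $n$. If some class has too few observations, set all estimates to zero.

Otherwise, let $\xi_{1,s,x}$ and $\xi_{2,s,x}$ count the observations of the first batches that lie in the cell $x$ and have $Y<s$ and $Y\ge s$, respectively. Define the primed counts from the second batches, and put

$$\widetilde e(U)=m(2m+1)-\frac1{2n}\sum_{s,x}g_k(\xi_{1,s,x},\xi_{2,s,x},\xi'_{1,s,x},\xi'_{2,s,x}).$$

**Lemma 3.** *If $N\ge Cm^3H(\log(p/\delta))/(p_0\Delta^2)$, then, with probability at least $1-\delta$, one has $|\widetilde e(U)-e(U)|<\Delta/4$ for all $U\in\mathcal U$.*

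**Proof.** A given class has fewer than $4n$ observations with probability at most $e^{-n}$. Its two batches require more than $4n$ observations with probability at most $e^{-n/3}$. Since $n\ge Cm\log(p/\delta)$, these events have total probability at most $\delta/2$. It therefore suffices to treat batches drawn from infinite i.i.d. sequences, one for each class.

For fixed $s$, the counts are then independent Poisson variables. Their means satisfy $a_1-a_2=nL_s(x)$ and $\sum_x(a_1+a_2)=(2m+1)n\le3mn$. Let $Z_{s,x}$ be the errors from Lemma 2, and let $\overline Z=(2m)^{-1}\sum_{s,x}Z_{s,x}$. By (3), $\widetilde e(U)-e(U)=-(m/n)\overline Z$.

The Cauchy–Schwarz inequality gives $|\mathsf E\overline Z|\le C(\sqrt{mnd/k}+d/k)$. Independence over $x$ and Jensen's inequality over $s$ give

$$\mathsf Ee^{u(\overline Z-\mathsf E\overline Z)}\le e^{u^2B^{2k}(3mn+d)},\qquad|u|\le B^{-k}.$$

Hence $|\overline Z-\mathsf E\overline Z|\le2B^k\big(\sqrt{(3mn+d)t}+t\big)$ with probability at least $1-2e^{-t}$. Next,

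$$d/k\le CH(t),\qquad B^k\le B(1+d/t)^{1/4},\qquad t(1+d/t)^{3/4}\le CH(t).$$

So, outside an event of probability $2p^2e^{-t}=\delta/2$, all $U\in\mathcal U$ satisfy

$$|\widetilde e(U)-e(U)|\le C\Big(\sqrt{m^3H(t)/n}+mH(t)/n\Big).$$

This is less than $\Delta/4$, because $t\le3\log(p/\delta)$ and $\Delta\le m$. $\square$

## 4. Sample Size for Forward Selection

Let $T_0=\varnothing$ and $T_k=T_{k-1}\cup\{i_k\}$, where $i_k$ is the smallest minimizer of $e(T_{k-1}\cup\{i\})$ over $i\notin T_{k-1}$. The same recursion with $\widehat e$ defines $S_r(N)$. We define $\widetilde S_r(N)$ by using $\widetilde e$ and choosing, at each step, the smallest index whose value is within $\Delta/2$ of the minimum.

The *margins* are

$$C_{k,i}=e(T_{k-1}\cup\{i\})-e(T_k),\qquad k=1,\dots,r,\quad i\notin T_k.$$

A model is regular in the sense of [1] if they are all positive. Consider the laws that satisfy (A) and have all margins at least $\Delta$. Let $\mathcal M$ consist of those with $\min_y\pi_y\ge p_0$, and $\mathcal M_\pi$ of those with a given response law $\pi$. For such laws each step lowers $e$ by at least $\Delta$, so necessarily $r\Delta\le m(m+1)$.

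For a stochastic matrix $W=(W_y(z))_{y,z\in\mathbb Y}$ put

$$v(W)=\sum_y\frac{\mathsf{var}_{Z\sim W_y}|y-Z|}{\pi_y}.$$

Let $\mathcal W$ be the polytope of those $W$ for which every $z$ is a median of the weights $(W_y(z))_y$. Define

$$\sigma^2=\max_{W\in\mathcal W}v(W).$$

This is the maximum of a concave quadratic function. It is positive: send each of the classes $\pm m$ uniformly to $\{-m,m\}$ and every other class to itself.

**Theorem 1.** *Fix $m$, $\pi$, $K\ge2$ and $\eta\in(0,1)$. Let the other parameters vary so that $\Delta\to0$, $d=o(\log p)$ and $\varepsilon=o(\Delta/d)$.*

*(a) If $N\ge(1+\eta)\,2\sigma^2\Delta^{-2}\log p$, then $\inf_{\mathcal M_\pi}\mathsf P(S_r(N)=T_r)\to1$.*

*(b) Suppose also that $r\ge3$, $q\ge2m+1$ and $r\Delta\to0$. If $N\le(1-\eta)\,2\sigma^2\Delta^{-2}\log p$, then $\inf_{\mathcal M_\pi}\mathsf P(\widehat S=T_r)\to0$ for every sequence of possibly randomized estimators $\widehat S$.*

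For example, let $m=1$ and let $\pi$ be uniform. By concavity we may take $W$ invariant under the change of signs. Put $b=W_0(1)$. The median condition says that the mean of $W_1$ is at least $b$. Therefore

$$v(W)/3\le2(1-b^2)+2b(1-2b)\le13/6,$$

with equality for $b=1/6$, $W_1(1)=7/12$ and $W_1(-1)=5/12$. Thus $2\sigma^2=13$.

From now on $\mathcal U=\{T_{k-1}\cup\{i\}:k\le r,\ i\notin T_{k-1}\}$. This family is non-random and has at most $rp$ members.

**Proof of Theorem 1(a).** Take any sequence of laws in $\mathcal M_\pi$. With probability tending to one, each class $y$ occurs $(1+o(1))N\pi_y/K$ times in each fold. We condition on such responses and write $R=R_{\{1,\dots,N\}}$.

*Step 1.* We show that, uniformly in $U\in\mathcal U$,

$$\widehat e(U)\ge\min_{f\in\mathcal F(U)}R(f)-o_{\mathsf P}(\Delta).\tag{8}$$

There are at most $rp(2m+1)^d=p^{1+o(1)}$ pairs $(U,f)$. By Hoeffding's inequality, all the variables $R_{D,y}(f)$, where $D$ is a fold or the complement of one, are simultaneously within $O_{\mathsf P}(\sqrt{\log p/N})=O_{\mathsf P}(\Delta)$ of their means. These means do not depend on $D$, and each fold contains a fraction $1/K+o(1)$ of each class. Hence, uniformly in $(U,f)$ and $l$,

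$$R=\frac1KR_{D_l}+\Big(1-\frac1K\Big)R_{\overline D_l}+o_{\mathsf P}(\Delta),\qquad R=\frac1K\sum_lR_{D_l}+o_{\mathsf P}(\Delta).$$

Let $f_*$ minimize $R$ on $\mathcal F(U)$. Then $R(\widehat f_l^{\,U})\ge R(f_*)$, whereas $R_{\overline D_l}(\widehat f_l^{\,U})\le R_{\overline D_l}(f_*)+o(\Delta)$ by (4). The first identity therefore gives $R_{D_l}(\widehat f_l^{\,U})\ge R_{D_l}(f_*)-o_{\mathsf P}(\Delta)$. Averaging over $l$ and using the second identity proves (8).

*Step 2.* Choose $\beta\in(0,1)$ with $(1+\eta)(1-\beta)^2>1+\beta$. For a stochastic matrix $W$ let

$$\Gamma(W)=\sum_z\Big(\sum_y|y-z|W_y(z)-\min_{z'}\sum_y|y-z'|W_y(z)\Big).$$

This function is continuous, and its zero set is $\mathcal W$. By compactness there is $\beta'>0$ such that $\Gamma(W)\le\beta'$ implies $v(W)\le(1+\beta)\sigma^2$.

For $f\in\mathcal F(U)$ put $W^f_y(z)=\mathsf P(f(X_U)=z\mid Y=y)$. Relabelling the values of $f$ gives another member of $\mathcal F(U)$, so $\Gamma(W^f)\le\mathsf{Err}(f)-e(U)$.

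The variable $R(f)$ is a sum of independent terms of size $O(1/N)$. Its mean is $\mathsf{Err}(f)\ge e(U)$ and its variance is $(1+o(1))v(W^f)/N$. If $\mathsf{Err}(f)-e(U)\le\beta'$, Bernstein's inequality yields

$$\mathsf P\big(R(f)\le e(U)-(1-\beta)\Delta\big)\le\exp\Big\{-\frac{N(1-\beta)^2\Delta^2}{2(1+\beta)\sigma^2+o(1)}\Big\}.$$

For the other $f$, Hoeffding's inequality gives the bound $e^{-c'N}$ with a fixed $c'>0$. This is eventually smaller, since $\Delta\to0$. By the choice of $\beta$, the sum of these bounds over the $p^{1+o(1)}$ pairs tends to zero.

*Step 3.* By (8) and Step 2, uniformly in $k$ and $i\notin T_k$,

$$\widehat e(T_{k-1}\cup\{i\})\ge e(T_k)+\beta\Delta-o_{\mathsf P}(\Delta).$$

There are at most $r(2m+1)^d$ pairs $(T_k,f)$. Over these pairs, Hoeffding's inequality gives $\max|R_D(f)-\mathsf{Err}(f)|=O_{\mathsf P}(\sqrt{d/N})=o_{\mathsf P}(\Delta)$. Together with (4), this shows that $\widehat e(T_k)=e(T_k)+o_{\mathsf P}(\Delta)$ uniformly in $k$. Hence, with probability tending to one, the procedure chooses $i_1,\dots,i_r$ in this order. $\square$

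All the lower bounds use one construction. It forces the first $r-1$ choices of the oracle and leaves the last one hard. Let $q,r\ge3$, $p\ge r+4$ and $J=\{r,\dots,p-3\}$. Take numbers $a_y=a_{-y}\in[0,1]$ and $\alpha>0$ with $r\alpha\le1-a_m$ and $\alpha\le1-a_0$. Given $Y=y$, an observation has one of the following types.

- It has type $\kappa\in\{1,\dots,r-1\}$ with probability $\alpha\,\mathbb I\{y=(-1)^\kappa m\}$. Then $X_i=\mathbb I\{i\in\{\kappa,\kappa+1\}\}$ for $i<r$, and $X_j=0$ for $j\in J$.
- It is *active* with probability $a_y$. The law of the factors will be specified later, subject to the following conditions. We have $X_1\ge2$. Given that the observation is active, each of the vectors $(X_1,\dots,X_{r-1})$ and $(X_1,\dots,X_{r-2},X_j)$, $j\in J$, is independent of $Y$.
- Otherwise $X_1=\dots=X_{p-3}=0$.

Suppose that the conditional law of $(X_1,\dots,X_{p-3})$ depends on $y$ only through some $\varphi(y)\in\mathbb Z_q^2$. With an independent uniform $\zeta\in\mathbb Z_q$, set

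$$(X_{p-2},X_{p-1},X_p)=(\zeta,\ \zeta+\varphi_1(Y),\ \zeta+\varphi_2(Y)).$$

For $j\in J$ put $U_j=\{1,\dots,r-1,j\}$. Let $G_j$ be the decrease of the error obtained by replacing the prediction $0$ with the optimal one in the active cells of $U_j$.

**Lemma 4.** *This model satisfies (A). For $k<r$ one has $i_k=k$, with margin $m\alpha$. At step $r$, a factor $j\in J$ lowers $e$ by $G_j$, and none of the last three factors lowers it.*

**Proof.** The last three factors determine $\varphi(Y)$, and the law of $X$ given $Y$ depends only on $\varphi(Y)$. So any $r$-set containing them is relevant. Each of them separately is independent of $(Y,X_1,\dots,X_{p-3})$, and hence is useless at every step considered.

Let $k<r$. For the sets below, active observations contribute to each cell a multiple of the symmetric weights $(a_y)$.

For $U=\{1,\dots,k\}$, each of the types $1,\dots,k$ occupies a cell of its own and is predicted exactly. The weights of the zero cell are symmetric up to a discrepancy of at most $\alpha$ between the classes $\pm m$, and its weight at $y=0$ is at least $\alpha$. So $0$ is a median in all the remaining cells, and $e(U)=m(m+1)-km\alpha$.

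Now let $U=\{1,\dots,k-1,i\}$ with $k<i\le p-3$. The types $1,\dots,k-1$ again have cells of their own. If $i<r$, the types $i-1$ and $i$ leave the zero cell together and share a cell. Their joint weights are symmetric. Thus $0$ is still a median in all the remaining cells, and $e(U)=m(m+1)-(k-1)m\alpha$.

Finally, adding $j\in J$ to $\{1,\dots,r-1\}$ splits only active cells. $\square$

**Proof of Theorem 1(b).** Let $W\in\mathcal W$ attain $\sigma^2$, and put $\mu_y=\sum_z|y-z|W_y(z)$. Take $\alpha=\Delta/m$ and $a_y\equiv a:=1-r\alpha$, so that $a\to1$. With $\lambda=\Delta/(a\sigma^2)$ define

$$W_y'(z)=W_y(z)\Big(1-\lambda\frac{|y-z|-\mu_y}{\pi_y}\Big).$$

For small $\Delta$ this is a stochastic matrix.

Fix $i\in J$. For an active observation let $X_1=2$ and $X_2=\dots=X_{r-2}=0$, and let $X_{r-1}$ be independent and uniform on $\mathbb Z_q$. Set $X_j=Z_j+X_{r-1}\pmod q$ for $j\in J$. Given $Y=y$, the $Z_j$ are independent, with law $W_y'$ for $j=i$ and $W_y$ otherwise. Lemma 4 applies with an injective $\varphi$.

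Since $q\ge2m+1$, an active cell of $U_j$ determines $Z_j$. For $j\ne i$, predicting $Z_j$ is optimal and costs $a\sum_y\mu_y$. Predicting $Z_i$ costs $a\lambda\sigma^2=\Delta$ less. Thus $G_i\ge G_j+\Delta$, the law belongs to $\mathcal M_\pi$, and $T_r=U_i$.

Let $\mathsf P_i$ be the law of the sample, let $\mathsf P_0$ be its law when all $Z_j$ follow $W$, and put $\Lambda_i=d\mathsf P_i/d\mathsf P_0$. The likelihood ratio of one observation is $1+\xi$, where $|\xi|=O(\Delta)$, $\mathsf E_0\xi=0$ and $\mathsf E_0\xi^2=a\lambda^2\sigma^2$. Consequently,

$$\mathsf E_i\log\Lambda_i=N\,\mathsf E_0(1+\xi)\log(1+\xi)=(1+o(1))\frac{N\Delta^2}{2\sigma^2}\le(1-\eta+o(1))\log p,$$

and $\mathsf{var}_i\log\Lambda_i=O(\log p)$. The events $\{\widehat S=U_i\}$ are disjoint, so

$$\frac1{\sharp J}\sum_{i\in J}\mathsf P_i(\widehat S=U_i)\le\max_i\mathsf P_i\big(\Lambda_i>p^{1-\eta/2}\big)+\frac{p^{1-\eta/2}}{\sharp J}.$$

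The first term tends to zero by Chebyshev's inequality, and the second because $\sharp J\sim p$. $\square$

We turn to finite samples and drop the assumption $d=o(\log p)$.

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following statements hold.*

*(a) Let $\Delta\le m$, $\delta\le1/2$ and $N\ge Cm^3H(\log(p/\delta))/(p_0\Delta^2)$. Then $\mathsf P(\widetilde S_r(N)=T_r)\ge1-\delta$ for every law with $\min_y\pi_y\ge p_0$ whose nonzero margins are at least $\Delta$. Neither regularity nor (A) is required.*

*(b) Let $q,r\ge3$, $p\ge r+4$, $\delta\le1/8$ and $\Delta\le cm/\log d$. If a possibly randomized estimator satisfies $\inf_{\mathcal M}\mathsf P(\widehat S=T_r)\ge1-\delta$, then $N\ge cm^3H(\log(p/\delta))/(p_0\Delta^2)$.*

**Proof.** For (a), work on the event of Lemma 3 and suppose that $T_{k-1}$ has been selected. Every true minimizer has an estimate within $\Delta/2$ of the least estimate, and no other index has. So $i_k$ is chosen, and (a) follows by induction. We prove (b) in three steps.

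*Step 1. The models.* Let $\pi_y=p_0$ for $y\ne0$. Put $h=\lceil m/2\rceil$ and $h'=m-h+1$, so that $h,h'\ge m/2$. Take $a_y=\frac12\mathbb I\{|y|\ge h\}$ and $\alpha=1/(2r)$. An observation is then active with probability $h'p_0$.

For an active observation, independently of $Y$ and of each other, draw a fair bit $\omega$ and a uniform point $Z$ of

$$\mathcal Z=\{2,\dots,q-1\}\times\{0,\dots,q-1\}^{r-3}\times\{0,\dots,\lfloor q/2\rfloor-1\}^2.$$

The cardinality $d_0$ of this set lies in $[d/27,d]$. Set

$$X_i=Z_i\ \ (i\le r-2),\qquad X_{r-1}=2Z_{r-1}+\omega,\qquad X_j=2Z_r+\chi_j\ \ (j\in J).$$

Given $(Y,Z,\omega)$, the bits $\chi_j$ are independent, and the *sign* $(-1)^{\chi_j+\omega}\operatorname{sgn}Y$ has mean $\theta_j(Z)$. The parameters are the functions $\theta_j:\mathcal Z\to[-1/m,1/m]$.

Averaging over $\omega$ makes $\chi_j$ a fair bit given $(Y,Z)$. Also, the law of $(X_1,\dots,X_{p-3})$ given $Y$ takes at most $5\le q^2$ forms. So Lemma 4 applies.

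Each $z\in\mathcal Z$ gives four active cells of $U_j$. In such a cell, each class $y\le-h$ has weight $u(1-w)$ and each class $y\ge h$ has weight $u(1+w)$, where $u=1/(8d_0)$ and $w=\pm\theta_j(z)$. Therefore

$$L_s=-2h'uw\quad(-h<s\le h),\qquad L_s\ge u\quad(s>h),\qquad L_s\le-u\quad(s\le-h).\tag{9}$$

Indeed, for $s>h$ we have $L_s\ge2u(1-(h'-1)w)\ge u$, and the case $s\le-h$ is symmetric. Thus $h\operatorname{sgn}w$ is an optimal prediction, and

$$G_j=hh'\|\theta_j\|,\qquad\text{where }\ \|\theta\|=d_0^{-1}\sum_z|\theta(z)|.$$

Put $\gamma=\Delta/(hh')\le4\Delta/m^2$. For small $c$ we have $\gamma\le1/(4m)$ and $m\alpha\ge\Delta$. Hence the model lies in $\mathcal M$, with $T_r=U_i$, whenever

$$\|\theta_i\|\ge\|\theta_j\|+\gamma\quad\text{for all }j\in J\setminus\{i\}.\tag{10}$$

*Step 2. Reduction to a divergence bound.* Let $t=\log\frac{\sharp J-1}{2\delta}\ge\log4$. Then $\log(p/\delta)\le t+\log(2r+8)\le t+\sqrt d$. Since $H(\sqrt d)\le2H(1)$, it follows that $H(\log(p/\delta))\le4H(t)$. So it suffices to prove the bound with $H(t)$.

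Suppose that for each $i\in J$ we have a prior under which (10) holds with probability at least $1-\delta$. Let $\mathsf P_i$ be the resulting law of the sample. Then $\mathsf P_i(\widehat S=U_i)\ge1-2\delta$. For a fixed $j$, some $i\ne j$ therefore satisfies $\mathsf P_j(\widehat S=U_i)\le e^{-t}$. By the data processing inequality for the Kullback–Leibler divergence,

$$\mathrm{KL}(\mathsf P_i\|\mathsf P_j)\ge(1-2\delta)t-\log2\ge t/4.\tag{11}$$

First take $\theta_i\equiv\gamma$ and all other $\theta_j\equiv0$. The divergence is at most

$$Nh'p_0\,\frac\gamma2\log\frac{1+\gamma}{1-\gamma}\le2Nh'p_0\gamma^2.$$

So (11) gives $N\ge m^3t/(64p_0\Delta^2)$. As $H(t)\le t+d$, this settles the case $d\le At$, where $A$ is a large absolute constant chosen below.

*Step 3. The case $d>At$.* We use Lemma 1 of [8] together with Bernstein's theorem on the approximation of $|x|$, quoted there. They give an absolute $\beta>0$ with the following property. For every even $k>0$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $k$ and $\int|x|\,d(\nu_1-\nu_0)\ge\beta/k$.

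Let $k$ be the least even integer with $k\ge\log(8d/t)$, and let $b=6k\gamma/\beta$. Since $k\le3\log d$, we have $b\le1/m$ for small $c$. For $\iota=0,1$, let $\mu_\iota$ be the equal mixture of the point mass at $0$ and the image of $\nu_\iota$ under $x\mapsto bx$. Then $\int|x|\,d(\mu_1-\mu_0)\ge3\gamma$.

Under the $i$-th prior all values $\theta_j(z)$ are independent, with law $\mu_1$ if $j=i$ and $\mu_0$ otherwise. By Hoeffding's inequality, (10) fails with probability at most

$$\sharp J\exp\{-d_0\beta^2/(18k^2)\}\le\sharp J\,e^{-2t}\le\delta,$$

provided that $A$ is large enough.

To bound the divergence, reveal $Y$, the type, $Z$, $\omega$ and $\zeta$ for all observations. Their law does not depend on $i$. Let $n_z$ be the number of active observations with $Z=z$. The blocks of signs indexed by $(j,z)$ are conditionally independent. With respect to the uniform law on $\{-1,1\}^{n_z}$, a block has the density

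$$\phi_\iota(x)=\int\prod_{l=1}^{n_z}(1+\theta x_l)\,\mu_\iota(d\theta)\ge\frac12.$$

By Parseval's identity, the sum of the two divergences between $\phi_0$ and $\phi_1$ is

$$\int(\phi_1-\phi_0)\log\frac{\phi_1}{\phi_0}\le2\int(\phi_1-\phi_0)^2\le2\sum_{l>k}\binom{n_z}lb^{2l}.$$

Here $n_z$ is binomial with mean $\lambda=Nh'p_0/d_0$, so $\mathsf E\binom{n_z}l\le\lambda^l/l!$. Therefore

$$\mathrm{KL}(\mathsf P_i\|\mathsf P_j)\le2d_0\sum_{l>k}\frac{(\lambda b^2)^l}{l!}.$$

If $\lambda b^2\le k/e^2$, the right-hand side is less than $2de^{-k}\le t/4$, which contradicts (11). Hence $\lambda b^2>k/e^2$, that is, $N\ge cm^3d/(kp_0\Delta^2)$. Since $k\le C\log(1+d/t)$, the proof is complete. $\square$

The last theorem shows that the original procedure does not attain (1) when $d$ is much larger than $\log(p/\delta)$.

**Theorem 3.** *(a) Let $\Delta\le m$, $\delta\le1/2$ and $\varepsilon\le\Delta/(8md)$. If (6) holds, then $\inf_{\mathcal M}\mathsf P(S_r(N)=T_r)\ge1-\delta$.*

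*(b) For each $K\ge2$ there is $c_K>0$ with the following property. Let $q,r\ge3$, $p\ge r+4$, $\delta\le1/8$ and $\Delta\le c_Km/\log d$. Then there is an integer*

$$N\ge c_K\frac{m^3}{p_0\Delta^2}\Big(d+\log\frac p\delta\Big)$$

*such that $\inf_{\mathcal M}\mathsf P(S_r(N)=T_r)<1-\delta$ for every $\varepsilon\in[0,\Delta/(8md)]$.*

**Proof.** Part (a) follows from Lemma 1.

For (b), let $d_K$ be a large constant depending on $K$. If $d\le\max\{d_K,\log(p/\delta)\}$, the claim follows from Theorem 2(b), since $H(t)\ge t$. Otherwise take $N=\lfloor c_1m^3d/(p_0\Delta^2)\rfloor$ with a small absolute $c_1$.

Use the models of Step 1 above, with the following parameters. The values $\theta_r(z)=\pm2\gamma$ have independent fair signs. The function $\theta_{r+1}$ satisfies $\|\theta_{r+1}\|=\gamma$ and takes values in $\{0,1/m\}$, except at one point $z_0$. All other $\theta_j$ vanish. Then $G_r=2\Delta$, $G_{r+1}=\Delta$ and $T_r=U_r$.

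*Step 1.* In the second sum in (3), taken for $\widehat f_l^{\,U_r}$, keep only the active cells and the thresholds $-h<s\le h$. Let $\Xi$ be the average of the result over $l$. By (9), the values $|L_s(x)|$ of all these pairs add up to $4\Delta$, and each $L_s(x)$ changes sign with the corresponding $\theta_r(z)$.

Reversing one $\theta_r(z)$ changes the sample law by a divergence of at most $16\gamma^2Nh'p_0/d_0\le Cc_1$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/8$. So, on average over the signs, each such pair is wrong with probability at least $7/16$. Thus $\mathsf E\Xi\ge7\Delta/4$. As $\Xi\le4\Delta$, we obtain $\mathsf P(\Xi>5\Delta/4)\ge2/11$.

*Step 2.* We claim that, for large $d_K$, small $c_K$ and any fixed signs, the following statements hold together with probability at least $19/20$:

1. The event $E$ from the proof of Lemma 1 occurs, and the first $r-1$ choices are correct.
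2. For $U=U_r$ and $U=U_{r+1}$, the estimate $\widehat e(U)$ is within $\Delta/12$ of $K^{-1}\sum_l\mathsf{Err}(\widehat f_l^{\,U})$.
3. For $U=U_{r+1}$, the latter average is at most $e(U)+\Delta/12$.

For the first statement, apply Lemma 1 and its proof with margin $m/(2r)$ and failure probability $1/100$. Condition (6) holds because $\log p\le d$ and $\Delta\le c_Km/r$.

For the second, condition on responses in $E$ and on the training part. Then $R_{D_l}(\widehat f_l^{\,U})$ has mean $\mathsf{Err}(\widehat f_l^{\,U})$ and variance at most $m^2(2m+1)/n_*\le C_K\Delta^2/d$. Chebyshev's inequality applies.

For the third, use (5) directly in the $r$ non-active cells of positive probability and in the four cells of $z_0$. In all other cells, (9) shows that a nonzero $L_s$ has $|L_s|\ge u$. A wrong pair there contributes at most $(\widehat L_s^{\overline D_l}+\varepsilon-L_s)^2/u$. By (3) and (7), on $E$ the expected excess error is at most

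$$2m\Big(\sqrt{\frac{(r+4)(2m+1)}{n_*}}+(r+4)\varepsilon\Big)+16md\Big(\frac{2m+1}{n_*}+d\varepsilon^2\Big)\le C_K\Delta\Big(\sqrt{\frac rd}+\frac\Delta m\Big).$$

Markov's inequality completes the proof of the claim.

*Step 3.* If these three statements hold and $\Xi>5\Delta/4$, then

$$\widehat e(U_{r+1})\le e(T_{r-1})-\tfrac56\Delta<\widehat e(U_r),$$

so $S_r(N)\ne T_r$. On average over the signs, this has probability at least $2/11-1/20>1/8$. The same bound therefore holds for some choice of signs. $\square$

## 5. Concluding Remarks

The bound in [1] suggests taking $N$ much larger than $rp$. Under the conditions of Theorems 1–3, the quantities to compare are instead $\log p$ and $q^r$. When $\log p$ dominates, forward MDR-EFE selection is asymptotically minimax, including the constant, for every fixed number of folds. When $q^r$ dominates, it loses a factor of order $\log(2+q^r/\log(p/\delta))$, because cross-validation has to learn a predictor in order to estimate its error.

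Since $r\Delta\le m(m+1)$ always holds, for fixed $m$ and $q$ the restriction on $\Delta$ in Theorem 2(b) omits only a constant factor of the possible range. We have not proved lower bounds for $q=2$ or $r\le2$. Nor have we determined the exact constant for $q<2m+1$ or for a fixed $\Delta$.

Finally, as in [1], the target is the oracle set, which need not be relevant. Our lower bounds use this freedom. Fewer observations may suffice if $T_r$ is known to be relevant.

## Appendix A. Proof of Lemma 2

**Proof.** *Step 1. Localization.* Put $M=22k$ and

$$I_i=\{x\ge0:|\sqrt x-\sqrt{\xi_i'}|\le\sqrt M\},\qquad w=|I_1|+|I_2|.$$

Let $G=\{a_1\in I_1,\ a_2\in I_2\}$. The Poisson Chernoff bound and the inequality $x\log(x/a_i)-x+a_i\ge(\sqrt x-\sqrt{a_i})^2$ give $\mathsf P(\overline G)\le4e^{-M}$. We always have

$$\sqrt M\big(\sqrt{\xi_i'}+\sqrt M\big)\le|I_i|\le4\sqrt M\big(\sqrt{\xi_i'}+\sqrt M\big).$$

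On $G$ this implies

$$\sqrt{a_iM}\le|I_i|\le4\sqrt{a_iM}+8M.\tag{A1}$$

*Step 2. Approximation.* Let $\vartheta_1,\vartheta_2$ be independent variables on $[-\pi,\pi]$ whose density is the Jackson kernel [16]. This is an even trigonometric polynomial of degree at most $k$, and $\mathsf E\vartheta_i^2\le C/k^2$. Parametrize $I_i$ by $x_i(\phi)=\min I_i+|I_i|\sin^2(\phi/2)$, and define

$$Q(x_1(\phi_1),x_2(\phi_2))=\mathsf E_\vartheta\big|x_1(\phi_1+\vartheta_1)-x_2(\phi_2+\vartheta_2)\big|-|\xi_1'-\xi_2'|.$$

The right-hand side is a cosine polynomial in each $\phi_i$. Hence $Q$ is an algebraic polynomial of degree at most $k$ in each variable. Also $|Q|\le w$ on $I_1\times I_2$.

If $x_i(\phi)=a_i$, then

$$|x_i(\phi+\vartheta)-a_i|\le|I_i|\big(|\sin(\phi/2)|\,|\vartheta|+\vartheta^2/4\big).$$

By (A1), $|I_i|\,|\sin(\phi/2)|\le\sqrt{|I_i|\min(a_i,|I_i|)}\le12\sqrt{a_iM}$. Therefore, on $G$,

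$$\Big|Q(a_1,a_2)+|\xi_1'-\xi_2'|-|a_1-a_2|\Big|\le C\big(\sqrt{a/k}+1/k\big).\tag{A2}$$

*Step 3. The estimator.* Form $\widehat Q$ by replacing the powers of the two variables in $Q$ with the falling factorials of $\xi_1$ and $\xi_2$. Given the primed variables, $\widehat Q$ has mean $Q(a_1,a_2)$ and second moment

$$\sum_{j,l\le k}\frac{a_1^ja_2^l}{j!\,l!}\big(\partial_1^j\partial_2^lQ(a_1,a_2)\big)^2.\tag{A3}$$

To see this, expand $Q$ at $(a_1,a_2)$. The substitution turns $(x-a_i)^j$ into the Charlier polynomial $c_j(\xi_i)$, whose exponential generating function is $e^{-a_iz}(1+z)^{\xi_i}$. The product of this function at $z$ and $z'$ has mean $e^{a_izz'}$. Hence $\mathsf Ec_jc_l=j!\,a_i^j\,\mathbb I\{j=l\}$, which gives (A3).

By Bernstein's growth inequality [16], a polynomial of degree at most $k$ bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^k$ at any $z\in\mathbb C$. So, on $G$, we have $|Q|\le7^{2k}w$ on the polydisc $|z_i-a_i|\le|I_i|$. Cauchy's estimates and (A1) then bound (A3) by

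$$7^{4k}w^2\Big(\sum_{j\le k}j!\,M^{-j}\Big)^2\le4\cdot7^{4k}w^2.$$

Define $g_k$ as $|\xi_1'-\xi_2'|$ plus the projection of $\widehat Q$ onto $[-e^{9k}w,e^{9k}w]$. We have $(|x|-b)_+\le x^2/(4b)$ for $b>0$, and $7^4<e^8$. So on $G$ the projection changes the conditional mean by at most $e^{-k}w\le C(\sqrt{a/k}+1/k)$.

*Step 4. The bounds.* Put $V_0=\sqrt{a+1}$ and $V_i=|\xi_i'-a_i|$ for $i=1,2$. Since $\sqrt{\xi_i'}\le\sqrt{a_i}+1+V_i$, we always have

$$|Z|\le V_1+V_2+e^{9k}w\le A_k(V_0+V_1+V_2),\qquad A_k=Ce^{10k}.$$

By the Cauchy–Schwarz inequality, $\mathsf E|Z|\mathbb I\{\overline G\}\le Ce^{-k}\sqrt{a+1}$. Together with (A2) and Step 3, this proves the bound on $\mathsf EZ$.

Finally, symmetrization and convexity give

$$\mathsf Ee^{u(Z-\mathsf EZ)}\le\mathsf E\cosh(2uZ)\le\max_{0\le i\le2}\mathsf E\cosh(6uA_kV_i).$$

For $|s|\le1$ we have $\mathsf E\cosh(sV_i)\le e^{s^2(a+1)}$; for $i=1,2$ this follows from the Poisson moment generating function. It remains to choose $B\ge2$ with $B^k\ge6A_k$ for all $k$. $\square$
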